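# Online MDP with Transition Prototypes: A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Sun, Qi and Shen for RPO-AAS, an algorithm that plans robustly against a shrinking set of transition prototypes. We analyze the algorithm in two short steps, using Hoeffding's inequality and a coupling of two trajectories. The analysis gives the stated bound, with the same constant and logarithm, except that the number of states is replaced by the largest product of two consecutive layer sizes. A correction is unavoidable, because a two-prototype example shows that the bound as printed is false. We also prove the printed bound, on every instance of the model, for a variant of the algorithm with a different elimination rule.

## 1 Introduction

A learner in a Markov Decision Process (MDP) often starts with a few candidate models of the dynamics. A cautious strategy is to discard the candidates that the data contradict and to plan for the worst of those that remain. Sun, Qi and Shen (2024) study this strategy under the name RPO-AAS. Their main result, Theorem 1, states that with probability at least $1-\delta$,

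$$
Reg\le L^2\gamma\sqrt{4T|\mathcal S||\mathcal A|\ln\tfrac{3LT}{\delta}}. \tag{1}
$$

Here $T$ is the number of episodes, $L$ is the horizon, and $\gamma$ measures how much a prototype's error can vary within a layer. Their proof rewrites regret in terms of occupancy measures. It uses five lemmas, together with two more from Rosenberg and Mansour (2019).

Our aim is a simpler proof. However, **inequality (1) is false for RPO-AAS in general**, so it cannot be proved as printed. The proof of their Lemma 4 ends with the product $|\mathcal S_l||\mathcal S_{l+1}|$ of two layer sizes under a square root. The factor $|\mathcal S_l|$ is missing from the statement of that lemma and from its later use. The statement can be repaired by changing either the bound or the algorithm, and we prove both versions. Our contributions are the following.

1. For the unchanged algorithm, we prove (1) with $|\mathcal S|$ replaced by $M=\max_l|\mathcal S_l||\mathcal S_{l+1}|$ (Theorem 1). This gives (1) itself whenever $M\le|\mathcal S|$. The whole proof is in Appendix A.1–A.3 and uses neither occupancy measures nor Bellman equations.
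2. For a variant that pools the observations in each layer, we prove (1) exactly, with no condition on the layer sizes or the number of prototypes (Theorem 2).
3. We give instances on which RPO-AAS exceeds (1) by an unbounded factor. On these instances Theorem 1 is tight up to a logarithmic factor (Proposition 1).

Result numbers from Sun, Qi and Shen refer to their arXiv version.

## 2 Related Work

The closest work is Sun, Qi and Shen (2024), to whom the model and the algorithm are due. We keep their idea of combining the pigeonhole principle with the structural assumption. Our proof differs in how transition errors are converted into regret. It also accounts for the fact that the tested state-action pair depends on the data.

Bounds on value error in terms of transition error go back to the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) record the finite-horizon form that we need and sharpen it by tracking the overlap of distributions. Our coupling is a version of that standard idea. Comparing a pessimistic policy with the optimal one is also standard. See Buckman, Gelada and Bellemare (2021), and Lemma 2 of Sun, Qi and Shen.

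Our concentration step uses the union bound over subsets from Weissman et al. (2003). We index pairs by when they are visited, much as Chen, Pacchiano and Zhang (2024) do to avoid paying for unvisited states. The pooled test adapts minimum-distance estimation with Scheffé sets (Yatracos 1985; Devroye and Lugosi 2001), which Sun et al. (2019) used for model elimination in reinforcement learning.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**Loop-free MDP.** The finite state space $\mathcal S$ is partitioned into layers $\mathcal S_0,\dots,\mathcal S_L$, with $|\mathcal S_0|=|\mathcal S_L|=1$. The action set $\mathcal A$ is finite, and we write $\mathcal X_l=\mathcal S_l\times\mathcal A$ for $0\le l<L$. A kernel $P$ assigns to each pair $x\in\mathcal X_l$ a distribution $P(x)$ on $\mathcal S_{l+1}$, which we call a row. The rewards $r(s,a)\in[0,1]$ are known.

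The value of a policy $\pi$ in one episode is

$$
J(\pi,P)=\mathbb E\Big[\sum_{l=0}^{L-1}r(s_l,\pi(s_l))\,\Big|\,P,\pi\Big].
$$

Let $P_0$ be the true kernel and let $\pi^*$ maximize $J(\cdot,P_0)$. A learner who plays $\pi_t$ in episode $t$ has regret

$$
Reg=\sum_{t=1}^T\big(J(\pi^*,P_0)-J(\pi_t,P_0)\big).
$$

**Transition prototypes.** For each layer $l$, the learner knows a finite set $\mathcal K_l$ of prototypes. Prototype $k$ specifies a row $P^k(x)$ for every $x\in\mathcal X_l$. An unknown prototype $k_l^*$ agrees with $P_0$ on the whole layer. We use the structural assumption of Sun, Qi and Shen, with a single constant $\gamma$ as in (1).

**Assumption 1.** There is $\gamma\ge1$ such that, for all $l$, all $k\in\mathcal K_l$ and all $x,x'\in\mathcal X_l$,

$$
\|P^k(x')-P_0(x')\|_1\le\gamma\,\|P^k(x)-P_0(x)\|_1 .
$$

This assumption is in force throughout. We fix $\delta\in(0,1)$ and write

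$$
\Lambda=\ln\frac{3LT}{\delta}>1,\qquad \bar t=\max\{1,t-1\}.
$$

Comparison with an integral gives $\sum_{t=1}^T\bar t^{\,-1/2}\le2\sqrt T$.

### 3.2 Preliminaries

**Total variation.** For distributions $p,q$ on a finite set,

$$
\tfrac12\|p-q\|_1=\max_E\,\big(p(E)-q(E)\big),
$$

and $E=\{y:p(y)>q(y)\}$ attains the maximum. One can sample from $p$ and $q$ jointly so that the samples differ with exactly this probability, by giving each outcome $(y,y)$ mass $\min\{p(y),q(y)\}$.

**Hoeffding's inequality** (Hoeffding 1963; Azuma 1967). If $Z_1,\dots,Z_n\in[0,1]$ are adapted to a filtration $(\mathcal F_i)$, then for $u>0$,

$$
\mathbb P\Big[\frac1n\sum_{i=1}^n\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big)>u\Big]\le e^{-2nu^2}.
$$

The same bound holds for the lower tail. Theorem 1 needs only the i.i.d. case.

## 4 The RPO-AAS Algorithm

Let $N_t(x)$ count the visits to $x$ before episode $t$, and let $\hat P_t(x)$ be the empirical distribution of the states that followed those visits.

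**Algorithm 1 (RPO-AAS; Sun, Qi and Shen 2024).** Start with $\mathcal K_{l,0}=\mathcal K_l$. In each episode $t=1,\dots,T$:

1. For $l=0,\dots,L-1$, choose a most visited pair $x_{tl}\in\mathcal X_l$ and set
$$
\mathcal K_{l,t}=\big\{k\in\mathcal K_{l,t-1}:\|P^k(x_{tl})-\hat P_t(x_{tl})\|_1\le\rho_{tl}\big\},
\qquad \rho_{tl}=\sqrt{\frac{4|\mathcal S_{l+1}|\Lambda}{N_t(x_{tl})}}.
$$
2. Let $\mathcal U_t$ consist of the kernels $P$ with $P(x)\in\{P^k(x):k\in\mathcal K_{l,t}\}$ for all $l$ and $x\in\mathcal X_l$.
3. Play a policy $\pi_t\in\arg\max_\pi\min_{P\in\mathcal U_t}J(\pi,P)$.

Nothing is eliminated in episode 1, when there are no data. Ties are broken arbitrarily, and any policy may be played if $\mathcal U_t$ is empty.

The first lemma says that the test keeps the true prototype and that every survivor is accurate. All proofs are in the appendix.

**Lemma 1.** With probability at least $1-\delta$, the following holds for all $t\le T$. The set $\mathcal U_t$ contains $P_0$, and for all $l$, $k\in\mathcal K_{l,t}$ and $x\in\mathcal X_l$,

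$$
\|P^k(x)-P_0(x)\|_1\le4\gamma\sqrt{|\mathcal S_l||\mathcal S_{l+1}||\mathcal A|\Lambda/\bar t}. \tag{2}
$$

## 5 Theoretical Results

We first bound the regret, and then read off the finite-sample and convergence guarantees.

### 5.1 Analysis of Regret

A wrong transition out of layer $l$ can affect only the $L-1-l$ later rewards. We therefore measure the error of a kernel by

$$
d(P)=\frac12\sum_{l=0}^{L-1}(L-1-l)\max_{x\in\mathcal X_l}\|P(x)-P_0(x)\|_1 .
$$

**Lemma 2.** Let $\mathcal U$ be a finite set of kernels, let $Q\in\mathcal U$, and let $\hat\pi$ maximize $\min_{P\in\mathcal U}J(\cdot,P)$. Then

$$
J(\pi^*,P_0)-J(\hat\pi,P_0)\le d(Q)+\max_{P\in\mathcal U}d(P).
$$

Lemma 1 lets us take $Q=P_0$ and bounds the remaining term. To state the result, put

$$
W=\sum_{l=0}^{L-1}(L-1-l)\sqrt{|\mathcal S_l||\mathcal S_{l+1}|},
\qquad M=\max_{0\le l<L}|\mathcal S_l||\mathcal S_{l+1}|.
$$

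**Theorem 1.** With probability at least $1-\delta$, RPO-AAS satisfies

$$
Reg\le4\gamma W\sqrt{T|\mathcal A|\Lambda}\le L^2\gamma\sqrt{4TM|\mathcal A|\ln\tfrac{3LT}{\delta}}.
$$

In particular, (1) holds whenever $2W\le L^2\sqrt{|\mathcal S|}$, and hence whenever $M\le|\mathcal S|$.

The condition $M\le|\mathcal S|$ holds if all inner layers have a common size $n\le L-1$. It also holds for the $5\times4$ grid in the experiments of Sun, Qi and Shen, where $M=16$ and $|\mathcal S|=20$.

### 5.2 Finite-Sample Guarantee and Convergence

The proof bounds each episode separately, so it has the following consequences.

**Corollary 1.** On the event of Lemma 1, the following statements hold for all $t\le T$.

1. If $\epsilon>0$ and $t-1\ge4\gamma^2W^2|\mathcal A|\Lambda/\epsilon^2$, then $J(\pi^*,P_0)-J(\pi_t,P_0)\le\epsilon$.
2. Suppose every row of every prototype $k\ne k_l^*$ is at $\ell_1$-distance at least $h>0$ from the true row. If $t-1>16M|\mathcal A|\Lambda/h^2$, then $\mathcal U_t=\{P_0\}$ and $\pi_t$ is optimal.

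## 6 Extension to a Pooled Test: Recovering the Printed Bound

The product $|\mathcal S_l||\mathcal S_{l+1}|$ arises because RPO-AAS estimates a whole row from the visits to a single pair. To avoid it, we use all observations in the layer. Steps 2 and 3 of Algorithm 1 stay the same, and the learner does not need to know $\gamma$.

**Removing near-duplicates.** Before learning begins, fix one pair $x_l^\circ$ in each layer. Keep a maximal set $\mathcal C_l\subseteq\mathcal K_l$ of prototypes whose rows at $x_l^\circ$ are pairwise more than $1/T$ apart in $\ell_1$. Set $\mathcal K_{l,1}=\mathcal C_l$.

**Pooled test.** Fix $l$ and $t\ge2$. Let $x_i$ be the pair visited in layer $l$ in episode $i$, and let $y_i$ be the next state. For $j,k\in\mathcal C_l$, define

$$
E_{jk}(x)=\{y:P^j(y\mid x)>P^k(y\mid x)\},
$$

$$
D_{jk}(P)=\frac1{t-1}\sum_{i<t}\Big(\mathbf 1\{y_i\in E_{jk}(x_i)\}-P\big(E_{jk}(x_i)\mid x_i\big)\Big).
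$$

With $b_t=\sqrt{|\mathcal S|\Lambda/\bar t}$, replace Step 1 by

$$
\mathcal K_{l,t}=\big\{k\in\mathcal K_{l,t-1}:|D_{jk}(P^k)|\le\tfrac98b_t\ \text{ for all }j\in\mathcal C_l\big\}.
$$

**Theorem 2.** On every instance satisfying Assumption 1, the modified algorithm satisfies (1) with probability at least $1-\delta$.

The preprocessing may replace a true prototype by a near-duplicate, so $\mathcal U_t$ need not contain $P_0$. The term $d(Q)$ in Lemma 2 accounts for this.

## 7 A Counterexample to the Printed Bound

**Environment.** Let $n$ be even, and take $L=3$, $\mathcal A=\{a,b\}$ and $|\mathcal S_1|=|\mathcal S_2|=n$. From the initial state, both actions lead to a uniformly random state of $\mathcal S_1$. Half of the states in $\mathcal S_2$ are *good* and pay reward 1 under either action. All other rewards are zero.

**Prototype configuration.** Let $\mu_p$ spread mass $p$ uniformly over the good states and mass $1-p$ uniformly over the rest of $\mathcal S_2$. Layers 0 and 2 have only their true prototype. Layer 1 has two prototypes, with the following rows at every state.

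| | action $a$ | action $b$ |
|---|---|---|
| true prototype | $\mu_{2/3}$ | $\mu_{1/3}$ |
| false prototype | $\mu_0$ | $\mu_1$ |

The two prototypes are at distance $4/3$ at every pair, so Assumption 1 holds with $\gamma=1$.

**Proposition 1.** On this instance with $T=n^2$, RPO-AAS has $Reg=n^2/3$ with probability at least $1-\delta-(\Lambda-1)^{-2}$.

Here $|\mathcal S|=2n+2$, so the right side of (1) is $36n\sqrt{(n+1)\Lambda}$. For fixed $\delta$, the regret exceeds it by a factor of order $\sqrt{n/\ln n}$. No change of constant or logarithmic factor can therefore repair (1).

For example, take $\delta=0.1$ and $n=10^7$. The right side of (1) is below $7\cdot10^{12}$, while the regret is above $3\cdot10^{13}$ with probability more than $0.89$. On this family Theorem 1 gives $O(n^2\sqrt\Lambda)$, which is tight up to $O(\sqrt\Lambda)$.

## 8 Conclusion

The regret of RPO-AAS is controlled by two facts: surviving prototypes are close to the truth, and close kernels produce trajectories that rarely separate. The resulting bound depends on products of consecutive layer sizes, and these cannot be replaced by the number of states. Pooling the data within each layer restores the bound originally claimed.

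## References

- Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19: 357–367.
- Buckman, J.; Gelada, C.; and Bellemare, M. G. 2021. The importance of pessimism in fixed-dataset policy optimization. *ICLR*. arXiv:2009.06799.
- Chen, M.; Pacchiano, A.; and Zhang, X. 2024. State-free reinforcement learning. *NeurIPS*.
- Devroye, L.; and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.
- Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49: 209–232.
- Lobel, S.; and Parr, R. 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Rosenberg, A.; and Mansour, Y. 2019. Online convex optimization in adversarial Markov decision processes. *ICML*, 5478–5486.
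- Sun, S.; Qi, M.; and Shen, Z.-J. M. 2024. Online MDP with transition prototypes: A robust adaptive approach. arXiv:2412.14075. Conference version: Online MDP with prototypes information: A robust adaptive approach, *AAAI* 2025.
- Sun, W.; Jiang, N.; Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2019. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*. arXiv:1811.08540.
- Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs Technical Report HPL-2003-97.
- Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13: 768–774.

## Appendix A: Proofs for the Regret Bound

### A.1 Proof of Lemma 1

Fix a layer $l$ and integers $1\le i,n\le T$, and put $m=|\mathcal S_{l+1}|$. Let $x$ be the pair visited in layer $l$ in episode $i$. Given the history up to this visit, we may draw an i.i.d. sequence from $P_0(x)$ in advance and use it for the next states at this and all later visits to $x$. Let $\hat p$ be the empirical distribution of its first $n$ terms. Hoeffding's inequality, applied to each of the $2^m$ subsets of $\mathcal S_{l+1}$, gives

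$$
\mathbb P\Big[\|\hat p-P_0(x)\|_1>\sqrt{4m\Lambda/n}\Big]\le(2e^{-2\Lambda})^m\le2e^{-2\Lambda}\le\frac{\delta}{LT^2}.
$$

For $t\ge2$, each $\hat P_t(x_{tl})$ is such a $\hat p$, with $i$ the episode of the first visit to $x_{tl}$ and $n=N_t(x_{tl})$. A union bound over $(l,i,n)$ shows that, with probability at least $1-\delta$, the true prototypes pass every test. On this event, $P_0\in\mathcal U_t$ for all $t$.

Now let $t\ge2$ and $k\in\mathcal K_{l,t}$. Both $k$ and $k_l^*$ pass the test at $x_{tl}$. The pigeonhole principle gives $N_t(x_{tl})\ge(t-1)/(|\mathcal S_l||\mathcal A|)$, so

$$
\|P^k(x_{tl})-P_0(x_{tl})\|_1\le2\rho_{tl}\le4\sqrt{|\mathcal S_l||\mathcal S_{l+1}||\mathcal A|\Lambda/(t-1)}. \tag{3}
$$

Assumption 1 turns (3) into (2). For $t=1$, (2) holds because its right side exceeds 2. ∎

### A.2 Proof of Lemma 2

Run any policy $\pi$ under $P$ and under $P_0$, sampling the two transitions jointly as in Section 3.2 for as long as the trajectories agree. They first separate on leaving layer $l$ with probability at most $\frac12\max_{x\in\mathcal X_l}\|P(x)-P_0(x)\|_1$. In that case their total rewards differ by at most $L-1-l$. Thus $|J(\pi,P)-J(\pi,P_0)|\le d(P)$, and

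$$
J(\hat\pi,P_0)+d(Q)\ \ge\ \min_{P\in\mathcal U}J(\hat\pi,P)\ \ge\ \min_{P\in\mathcal U}J(\pi^*,P)\ \ge\ J(\pi^*,P_0)-\max_{P\in\mathcal U}d(P).\qquad∎
$$

### A.3 Proof of Theorem 1

On the event of Lemma 1, apply Lemma 2 with $\mathcal U=\mathcal U_t$ and $Q=P_0$. Every row of every kernel in $\mathcal U_t$ satisfies (2), so

$$
J(\pi^*,P_0)-J(\pi_t,P_0)\le2\gamma W\sqrt{|\mathcal A|\Lambda/\bar t}. \tag{4}
$$

Summing over $t$ gives $Reg\le4\gamma W\sqrt{T|\mathcal A|\Lambda}$. The other claims follow from $2W\le L(L-1)\sqrt M$. ∎

## Appendix B: Additional Proofs

### B.1 Proof of Corollary 1

The first claim follows from (4). Under the hypothesis of the second, the right side of (3) is less than $h$, so only the true prototypes survive. ∎

### B.2 Proof of Theorem 2

If $|\mathcal A|=1$, the regret is zero. If $\gamma>\frac14\sqrt{T|\mathcal S|\Lambda}$, the right side of (1) exceeds $\frac12L^2T|\mathcal S|\Lambda\ge LT\ge Reg$. We may therefore assume that $|\mathcal A|\ge2$ and that $\gamma/T\le b_t/4$ for all $t\le T$.

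*Concentration.* The $\ell_1$-balls of radius $1/(2T)$ around the rows $P^k(x_l^\circ)$, $k\in\mathcal C_l$, are disjoint. They lie in the ball of radius $1+1/(2T)$ about the origin of $\mathbb R^{\mathcal S_{l+1}}$. Comparing volumes gives

$$
|\mathcal C_l|\le(2T+1)^{|\mathcal S_{l+1}|}\le e^{(|\mathcal S|-1)\Lambda}.
$$

The $i$-th summand of $D_{jk}(P_0)$ is an indicator minus its conditional mean given the history up to $x_i$. By Hoeffding's inequality, $|D_{jk}(P_0)|>b_t$ has probability at most $2e^{-2|\mathcal S|\Lambda}$. Summing over $l,t,j,k$ gives at most $2LTe^{-2\Lambda}\le\delta$. From now on, assume that $|D_{jk}(P_0)|\le b_t$ for all these indices.

*An accurate prototype survives.* Fix $l$. By maximality, some $c\in\mathcal C_l$ is within $1/T$ of the truth at $x_l^\circ$. By Assumption 1, it is within $\gamma/T\le b_t/4$ of the truth at every pair of the layer. Hence $|D_{jk}(P^c)|\le\frac98b_t$ for all $j,k$, and $c$ passes every test. Let $Q\in\mathcal U_t$ be the kernel formed from these prototypes, one for each layer.

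*Every survivor is accurate.* For $t\ge2$ and $k\in\mathcal K_{l,t}$, the definition of $E_{ck}$ gives

$$
\frac1{t-1}\sum_{i<t}\tfrac12\|P^c(x_i)-P^k(x_i)\|_1=D_{ck}(P^k)-D_{ck}(P^c)\le\tfrac94b_t .
$$

So some $x_i$ satisfies $\|P^k(x_i)-P_0(x_i)\|_1\le\frac92b_t+\frac14b_t=\frac{19}4b_t$. By Assumption 1, every row of $P^k$ is within $\frac{19}4\gamma b_t$ of the true row. For $t=1$ this holds trivially, because the bound exceeds 2.

*Regret.* Lemma 2 bounds the regret of episode $t$ by

$$
\frac{L(L-1)}4\Big(\frac14+\frac{19}4\gamma\Big)b_t\le\frac54L^2\gamma\, b_t.
$$

Summing gives $Reg\le\frac52L^2\gamma\sqrt{T|\mathcal S|\Lambda}$. This implies (1), since $\frac52<\sqrt8\le\sqrt{4|\mathcal A|}$. ∎

### B.3 Proof of Proposition 1

Whatever the learner does, the total number of visits to a given state of $\mathcal S_1$ is binomial with parameters $n^2$ and $1/n$. Its mean is $n$ and its variance is at most $n$. By Chebyshev's inequality and a union bound over the $n$ states, no state of $\mathcal S_1$ is visited more than $n\Lambda$ times, except with probability at most $(\Lambda-1)^{-2}$.

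On that event, every test in layer 1 has radius $\sqrt{4n\Lambda/N_t(x_{t1})}\ge2$, so neither prototype is ever eliminated. By Lemma 1, the true prototypes of the other layers also survive, except with probability at most $\delta$.

While both prototypes remain, the worst-case probability of reaching a good state is $0$ under action $a$ and $1/3$ under action $b$. Every state of $\mathcal S_1$ has positive probability, so every robust optimal policy plays $b$ throughout $\mathcal S_1$. Such a policy has true value $1/3$, while the optimal value is $2/3$. Each of the $n^2$ episodes therefore contributes regret $1/3$. ∎
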